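# Prescribing the most destabilizing control of a positive bilinear control system

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control of a positive bilinear control system is called optimal if it maximizes the spectral radius of the transition matrix. Hochma and Margaliot derived high-order necessary conditions for optimality, with a view to determining the structure of optimal controls. We show how little any necessary condition can say about the arc lengths of a bang-bang optimal control when only the dimension is known. Fix an even number $k\ge4$ of arcs per period. A dense set of arc-length vectors occurs as the unique most destabilizing periodic control, up to time shifts, in dimension $27$, whatever the value of $k$. For almost every vector of arc lengths, the least dimension in which it occurs exactly lies between $\sqrt k-1/2$ and $\sqrt k+19/2$. The upper bound holds whenever the shortest of the arcs with control value $1$ is unique. Optimality is global, among measurable controls of all periods.

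## I. Introduction

A linear switched system with two modes alternates between $\dot x=A_0x$ and $\dot x=A_1x$, where $x\in\mathbb R^n$. It is called positive if both matrices are Metzler, that is, if their off-diagonal entries are nonnegative.

A planar positive system is asymptotically stable under arbitrary switching exactly when every convex combination of the modes is Hurwitz [3]. This fails for $n=3$ [4]. The variational approach, which goes back to Pyatnitskii, therefore searches for a most destabilizing switching law (see [5]). This paper asks which laws can be the outcome of that search.

### A. The variational approach and the structure of optimal controls

Put $A:=(A_0+A_1)/2$ and $B:=(A_1-A_0)/2$, and let $\mathcal U$ be the set of measurable controls with values in $[-1,1]$. The associated *positive bilinear control system* (PBCS) has transition matrix $C(t,u)$, given by
$$\dot C=(A+uB)C,\qquad C(0)=\mathrm{Id}.$$
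Write $\rho$ for the spectral radius. Asymptotic stability under arbitrary switching is equivalent to $\rho(A,B)<1$ [1], [2], where
$$\rho(A,B):=\limsup_{t\to\infty}\max_{u\in\mathcal U}\rho(C(t,u))^{1/t}.$$

**Problem 1.** Given $T>0$, maximize $\rho(C(T,u))$ over $u\in\mathcal U$.

Fainshil and Margaliot [2] proved a first-order maximum principle for this problem. Hochma and Margaliot [1] added a Legendre–Clebsch condition for singular controls and an Agrachev–Gamkrelidze condition for bang-bang controls. The latter requires a quadratic form in the variations of the arc lengths to be nonpositive on a subspace of codimension at most $n+1$. This subspace grows with the number of arcs, and conditions of this type are a standard tool for bounding the number of switchings [6]. The paper [1] ends by proposing to derive structural results for specific problems in this way.

In low dimensions such results exist, even without positivity. For two modes generating $\mathfrak{sl}_2(\mathbb R)$, the maximal growth is attained by a constant control or by a periodic control with two arcs [7]. For a class of three-dimensional systems with $B$ of rank one, periodic extremals have two or four arcs [8]. Periodic controls decide stability in dimension three [9]. There are also bounds, depending on the matrices, on the lengths of the arcs that matter for stability [10].

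The limits of such a structure theory are set by the inverse problem.

**Problem 2.** Given a periodic bang-bang control, find a PBCS of least dimension for which it is the unique most destabilizing periodic control.

The closest earlier work that we know of is in discrete time. A word of length $l$ can be singled out by $\{0,1\}$-matrices of size $l+1$ [11]. Among pairs of $2\times2$ matrices, every product $A_0^jA_1$ occurs as the unique spectrum maximizing product [12], while some other products never do [13]. In continuous time the arc lengths are arbitrary real numbers, and the competitors include all singular and chattering controls. We know of no earlier general realization result in this setting.

Section II states an approximate solution of Problem 2 in a fixed dimension. It also gives the least dimension, up to an additive constant, for almost every control. The proofs are in Section III and the Appendix.

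## II. Main results

Throughout, $k\ge4$ is even. For $\tau\in\mathbb R^k$ put $|\tau|:=\sum_i|\tau_i|$. For $\tau\in(0,\infty)^k$, let $u_\tau$ be the $|\tau|$-periodic control that takes the values $1,-1,\dots,1,-1$ on successive arcs of lengths $\tau_1,\dots,\tau_k$. An arc is *positive* or *negative* according to the value of the control.

We say that a PBCS *realizes* $\tau$ if:

- the off-diagonal entries of $A+B$ and $A-B$ are positive;
- $\rho(C(S,u))\le1$ for all $S>0$ and $u\in\mathcal U$;
- equality holds if and only if $S$ is an integer multiple of $|\tau|$ and $u$ agrees almost everywhere on $[0,S]$ with a time shift of $u_\tau$.

In that case $\rho(A,B)=1$. Up to cyclic shifts, $u_\tau$ is the only solution of Problem 1 for each of $T=|\tau|,2|\tau|,\dots$. All Perron roots are simple, as [1] and [2] require.

### A. Approximate realization in a fixed dimension

**Theorem 1.** *For every even $k\ge4$, the vectors realized by PBCSs of dimension $27$ are dense in $(0,\infty)^k$.*

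Thus no maximum principle, of any order, can bound the number of arcs for all PBCSs of dimension $27$. Nor can it force two arcs to be equal, or confine the arc lengths to any proper closed set. Such conclusions require further assumptions on the matrices.

### B. The least dimension of an exact realization

**Theorem 2.** *Let $k\ge4$ be even.*

*(a) Suppose that $\min\{\tau_1,\tau_3,\dots,\tau_{k-1}\}$ is attained only once, and that $m$ is a positive integer with $m(m-1)\ge k-2$. Then $\tau$ is realized by a PBCS of dimension $m+8$.*

*(b) Suppose that $k>n^2+n$. For almost every $\tau$, there are no real $n\times n$ matrices $A,B$ for which $\tau$ is a strict local maximizer of $\sigma\mapsto\rho(C(|\sigma|,u_\sigma))$ subject to $|\sigma|=|\tau|$.*

*Consequently, for almost every $\tau\in(0,\infty)^k$, the least dimension $n(\tau)$ of a PBCS realizing $\tau$ satisfies*
$$\sqrt k-\tfrac12<n(\tau)<\sqrt k+\tfrac{19}2 .$$

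**Example 1.** Let $k=10^4$. Almost every $\tau$ has $100\le n(\tau)\le109$. Yet every $\tau$ is a limit of vectors realized in dimension $27$. ∎

**Remark 1.** In the systems constructed below, the Hessian of $\log\rho$ with respect to the arc lengths is negative definite at $\tau$. The second-order condition of [1] therefore holds strictly for every nonzero variation of the arc lengths to which it applies. ∎

## III. Proofs

Several devices used below are standard: lifting a bilinear system to monomials [14], approximating the number of jumps by a nonlocal quadratic energy [15], and comparing orbits by cutting and closing them, as in ergodic optimization [16]. A prime denotes transposition.

### A. Reduction to a terminal cost

Call $\sigma\in(0,\infty)^k$ *marked* if $\sigma_1<\sigma_i$ for $i=3,5,\dots,k-1$. Write
$$\ell:=\sigma_1,\qquad T:=|\sigma|,\qquad L:=T-\ell,\qquad v_\sigma(t):=u_\sigma(\ell+t)\quad(0\le t\le L).$$
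The control $v_\sigma$ begins and ends with $-1$ and has $k-2$ switching times $t_i$. For small $\theta\in\mathbb R^{k-2}$, let $v_{\sigma,\theta}$ be obtained by moving each $t_i$ to $t_i+\theta_i$.

A *test system* of dimension $m$ for $\sigma$ is a system
$$\dot\xi=(P_\delta+vQ_\delta)\xi,\qquad \xi(0)=\xi_0\in\mathbb R^m,\qquad G_\delta(v,d):=w_\delta'\xi(d),$$
where $P_\delta,Q_\delta,w_\delta$ are affine in a real parameter $\delta$, with the following two properties.

**(T1)** $G_0(v,d)$ is positive, is independent of $v$, and equals $1$ at $d=L$.

**(T2)** The functional $V(v):=-\partial_\delta G_\delta(v,L)|_{\delta=0}$ has $v_\sigma$ as its only maximizer over $\mathcal U$. The Hessian of $\theta\mapsto V(v_{\sigma,\theta})$ at $0$ is negative definite.

The matrices of a test system need not be Metzler.

**Proposition 1.** *Let $\Sigma$ be a compact set of marked vectors, equipped with test systems of dimension $m$ that depend continuously on $\sigma\in\Sigma$. For every $\eta>0$ there is a continuous map $\hat\tau:\Sigma\to(0,\infty)^k$ such that $|\hat\tau(\sigma)-\sigma|<\eta$ and each $\hat\tau(\sigma)$ is realized in dimension $m+8$.*

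We first deduce the theorems. Note that realizability is unchanged by rotating $\tau$ through an even number of places.

### B. Proof of Theorem 1

By Proposition 1, it suffices to find a test system of dimension $19$ for each marked $\sigma$ with rational entries. Choose $s_0>0$ such that all the $\sigma_i$ are integer multiples of $s_0$. Put
$$z_1:=\sin(\pi t/s_0),\qquad z_2:=\cos(\pi t/s_0),\qquad z_3:=\int_0^t v\dot z_1,$$
$$z_4:=2^{t/s_0},\qquad z_5:=\int_0^t vz_4-\int_0^Lv_\sigma z_4 .$$
Each of $(z_1,z_2,z_3)$ and $(z_4,z_5)$ solves a homogeneous bilinear system with a fixed initial state. Hence so do the $15$ quartic monomials in the first triple and the $3$ quadratic monomials in the second pair.

Add a state $z_0$ with $z_0(0)=1$ and $\dot z_0=\delta(z_3^2-z_1^2)^2$, and take the output $z_0+\delta z_5^2$. This gives $19$ states, $G_0\equiv1$, and
$$V(v)=-\int_0^L(z_3^2-z_1^2)^2\,dt-z_5(L)^2 .$$

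For $v=v_\sigma$ we have $z_3=v_\sigma z_1$, so $V(v_\sigma)=0$. Conversely, suppose that $V(v)=0$. On each interval $(js_0,(j+1)s_0)$, continuity gives $z_3=z_1$ or $z_3=-z_1$, so $v$ is constantly $1$ or $-1$ there. The equation $z_5(L)=0$ then gives $v=v_\sigma$, by uniqueness of binary expansions.

Finally, $|\dot z_1(t_i)|=\pi/s_0$. Therefore, with fixed signs,
$$V(v_{\sigma,\theta})\le-4\int_0^Lz_1^2\Big(\sum_{i:\,t_i<t}\pm\frac{2\pi\theta_i}{s_0}\Big)^2dt+o(|\theta|^2).$$
The integral is positive for $\theta\ne0$. This proves (T2). ∎

### C. Proof of Theorem 2

(a) We may assume that $\tau$ is marked. Let $\Sigma$ be a closed ball of marked vectors with center $\tau$ and radius $\eta$.

The differences $2^j-2^i$, $1\le i,j\le m$, take $m(m-1)+1\ge k-1$ distinct values. Select $k-1$ index pairs with distinct differences. A nonzero combination of $k-1$ distinct real exponentials has at most $k-2$ real zeros, counted with multiplicity. Hence for each $\sigma\in\Sigma$ there is a unique function
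$$g(t)=\sum_{i,j}g_{ij}e^{(2^j-2^i)t},$$
with coefficients supported on the selected pairs, such that $g(0)=-1$ and $g(t_1)=\dots=g(t_{k-2})=0$. It depends continuously on $\sigma$. These zeros are simple and there are no others, so $\operatorname{sgn}g=v_\sigma$.

Take
$$P:=\operatorname{diag}(2,4,\dots,2^m),\quad Q_\delta:=-\delta m\,(g_{ij}),\quad \xi_0:=(1,\dots,1)',\quad w:=\tfrac1m e^{-PL}\xi_0 .$$
Then (T1) holds, and variation of constants gives $V(v)=\int_0^Lvg$. The only maximizer is $v_\sigma$, and the Hessian is $\operatorname{diag}(-2|\dot g(t_i)|)$. So (T2) holds.

By Proposition 1, the continuous map $\sigma\mapsto\tau+\sigma-\hat\tau(\sigma)$ sends $\Sigma$ into itself. Brouwer's theorem gives a fixed point, at which $\hat\tau(\sigma)=\tau$.

(b) Strict local maximizers are unchanged by simultaneous similarity and by adding a multiple of the identity to $A$. We may thus take $A$ to be a traceless direct sum of companion matrices. The pairs $(A,B)$ then range over finitely many affine spaces of dimension $n^2+n-1$.

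Consider the triples $(A,B,\tau)$ in a bounded open box for which $\tau$ is a strict local maximizer. The matrix exponential is analytic and $\rho$ is semialgebraic, so this set is definable in the o-minimal structure $\mathbb R_{\rm an}$. We use three standard facts [17]: countable definable sets are finite, definable maps do not increase dimension, and definable maps with finite fibers preserve it.

A function on a Euclidean domain has at most countably many strict local maximizers. So the map $(A,B,\tau)\mapsto(A,B,|\tau|)$ has finite fibers on our set, and the set has dimension at most $n^2+n<k$. Its projection to the variable $\tau$ is therefore null. A countable union of boxes proves (b).

A realized vector is a strict local maximizer, because only its finitely many rotations define shifts of the same control. Thus $n(\tau)^2+n(\tau)\ge k$ almost everywhere, which gives the lower bound. For the upper bound, take $m=\lceil\sqrt k+1/2\rceil$ in (a). ∎

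### D. Construction of the system

The rest of this section proves Proposition 1. The spectral radius does not see a time origin, so the control must supply one. We reward each positive arc of length close to $\ell$. Two such arcs repel each other, with a strength given by running the test system between them. A small charge for every positive arc excludes singular and chattering controls.

**Constants.** Put $V^*:=V(v_\sigma)$. Choose the following, uniformly on $\Sigma$.

1. Take $\Delta>0$ with $\sigma_i\ge2\Delta$ for all $i$, and $\sigma_i\ge\ell+2\Delta$ for odd $i\ge3$.
2. Put $K_0:=1+\max_\Sigma T/\Delta$ and $D:=4K_0\max_\Sigma T$. Take an integer $j_0$ with $j_0T>2D$.
3. Take $r\in(0,\Delta/4)$ such that the Hessian of $V(v_{\sigma,\theta})$ is uniformly negative definite on $[-r,r]^{k-2}$.
4. Take $\gamma>0$ such that
$$V(v)\ge V^*-\gamma k\quad\Longrightarrow\quad\|v-v_\sigma\|_{L^1(0,L)}<r. \tag{1}$$

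The last choice is possible by compactness. Indeed, $V$ is jointly continuous in $\sigma$ and in $v$ for the weak-* topology, and $\|v-v_\sigma\|_1=\int(1-vv_\sigma)$.

Next we choose $\mu$ large, then $\nu$ large, and then $\epsilon>0$ small. Set
$$\delta:=\mu^{-2},\quad M:=\mu^4,\quad K:=K_0M,\quad\kappa:=\mu^9,\quad H:=\mu^6T+\mu^2-V^*+\gamma k/2 .$$
Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $\mu\to\infty$ and are uniform in $\sigma$, the control and its period. The symbol $c_0$ denotes positive constants, independent of $\mu$, with the same uniformity.

**The matrices.** Let $\chi_\pm:=(1\pm u)/2$, $K_1=K_3:=K$ and $K_2:=2K$. Consider the filter
$$\begin{aligned}
\dot f&=\nu(\chi_--f),\\
\dot p_i&=-(\kappa+K_i)p_i+\kappa\chi_-\iota_i,\\
\dot q_i&=-(\kappa\chi_-+K_i)q_i+\kappa\chi_+p_i\qquad(i=1,2,3),\\
\dot\xi&=(P_\delta+uQ_\delta-M\,\mathrm{Id})\xi+\kappa\chi_-q_1\xi_0,
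\end{aligned}\tag{2}$$
where $\iota_1=\iota_2:=1$ and $\iota_3:=w_\delta'(\xi+q_1\xi_0)$. Write it as $\dot y=N(u)y+b(u)$, with $y=(f,p_1,q_1,p_2,q_2,\xi,p_3,q_3)$. Define the output
$$c(u)'y:=\kappa\chi_-\big(2He^{K\ell}q_1-He^{2K\ell}q_2-\mu^2e^{2K\ell+ML}q_3\big)-\gamma\nu\chi_+f .$$
All of $N,b,c$ are affine in $u$. Our system, of dimension $n=m+8$ and with state $(x_0,y)$, is
$$A+uB:=\begin{pmatrix}0&\epsilon\,c(u)'\\ b(u)&N(u)\end{pmatrix}.\tag{3}$$

**Positivity.** For $\epsilon=0$ the matrix (3) is block lower triangular. Scaling the blocks of coordinates by successive powers of a small number, and then taking $\epsilon$ small, brings (3) arbitrarily close to its block diagonal part. It thus suffices to find coordinates in which that part has positive off-diagonal entries for $u=\pm1$.

For bounded $y$, the block diagonal system has the form
$$\dot x_0=0,\qquad\dot y_i=-\lambda_i(u)y_i+O(1),\qquad\lambda_i\ge M.$$
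The $O(1)$ term occurs only in the $\xi$ block, where $\lambda_i=M$. Put $\beta_i:=M/(2n\max_u\lambda_i)$, and use the $n$ coordinates $y_i+\beta_ix_0$ and $x_0-\sum y_i$. Their positive orthant meets $\{x_0=1\}$ in the bounded simplex $\{y_i\ge-\beta_i,\ \sum y_i\le1\}$.

On the facet $y_i=-\beta_i$ we have $\dot y_i>0$ for large $\mu$. On the remaining facet,
$$\sum\dot y_i=-\sum\lambda_i(y_i+\beta_i)+\sum\lambda_i\beta_i+O(1)\le-M/2+O(1)<0 .$$
The vector field points strictly inward on every facet, so all off-diagonal entries in these coordinates are positive.

**The functional.** Extend a control on $[0,S]$ periodically to $\mathbb R$, and put
$$\Psi(u):=\epsilon^{-1}\log\rho(C(S,u)).$$
For the periodic solution of (2), define $\Pi$, $F$ and $R$ by
$$\Pi:=\nu\int_0^S\chi_+f,\qquad\int_0^Sc(u)'y=F-\gamma\Pi,\qquad\Psi=F-\gamma\Pi+R .$$
The functional $F$ depends on neither $\nu$ nor $\epsilon$. It has the following exact description.

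Sample time by a Poisson process of rate $\kappa$. Independently label a sample at time $t$ positive or negative, with probabilities $\chi_\pm(t)$. A *marker* is an interval $I=[s_I,t_I]$ between two consecutive negative samples that contains a positive sample. Write $I<J$ if $t_I\le s_J$, and put
$$a_I:=e^{-K(|I|-\ell)},\qquad d_{IJ}:=s_J-t_I,\qquad G_{IJ}:=G_\delta\big(u(t_I+\cdot),d_{IJ}\big).$$
Then
$$F(u)=\mathbb E\Big[\sum_IH(2a_I-a_I^2)-\mu^2\sum_{I<J}a_Ia_Je^{-M(d_{IJ}-L)}G_{IJ}\Big].\tag{4}$$
The *span* of a term is $I$ or $[s_I,t_J]$, respectively. The sums run over the terms whose span ends in $[0,S)$.

To verify (4), we use the Mecke formula for the Poisson process [18]. It shows that markers $[s,t]$ have intensity
$$\Lambda(s,t)=\kappa^2\chi_-(s)\chi_-(t)\big(e^{-\kappa\int_s^t\chi_-}-e^{-\kappa(t-s)}\big).$$
Pairs of disjoint markers have the product intensity. Pairs $[s,t],[t,\tilde t]$ with a common endpoint have intensity $\Lambda(s,t)\Lambda(t,\tilde t)/(\kappa\chi_-(t))$.

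On the other hand, solving (2) for $p_i$ and for $p_i+q_i$ gives
$$\kappa\chi_-(t)q_i(t)=\int_{-\infty}^t\Lambda(s,t)e^{-K_i(t-s)}\iota_i(s)\,ds.$$
Thus $q_1$ and $q_2$ produce the first sum in (4). The two summands of $\iota_3$ produce the disjoint pairs and the touching pairs, respectively.

We have $|G_{IJ}|\le e^{O(1+d_{IJ})}$ and $2K\ell+ML\le MD/2$. A term whose span has length $\varsigma$ is therefore bounded in absolute value by
$$\mu^{O(1)}e^{MD/2-(M-O(1))\varsigma}.\tag{5}$$
All intensities are at most $\kappa^4$. So the terms with $\varsigma\ge D$ have expected absolute sum $o(1)S$. Those among them whose span contains a given time have expected absolute sum $o(1)$.

### E. Reduction to bang-bang controls

Let $S\ge1$. Call a functional on $S$-periodic controls *$\Gamma$-regular* if its derivative at $u$ is $\psi\mapsto\int_0^S\phi_u\psi$, where $\phi_u$ is periodic and
$$|\phi_u|\le\Gamma,\qquad|\dot\phi_u|\le\Gamma,\qquad\|\phi_u-\phi_{\tilde u}\|_\infty\le\Gamma\|u-\tilde u\|_{L^1(0,S)}.$$
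Write $u_1u_2$ for the concatenation of two controls given on bounded intervals. Each of $u_1$, $u_2$ and $u_1u_2$ is extended with its own period. The next two results are proved in the Appendix.

**Proposition 2.** *The functional $F$ is $\Gamma$-regular for some $\Gamma=\Gamma(\mu)$. For fixed $\mu,\nu$, the following hold as $\epsilon\to0$, uniformly in $\sigma$, the controls and their periods.*

*(a) $|R|=O(\epsilon)S$, and $R$ is $O(\epsilon)$-regular when $S\ge1$.*

*(b) $R(u_1u_2)-R(u_1)-R(u_2)\to0$.*

*(c) On bang-bang controls whose arcs have length at least $\Delta$, the Hessian of $R$ in the arc lengths has operator norm $O(\epsilon)$.*

**Proposition 3.** *There is $d_0=d_0(\mu)\in(0,\Delta]$ with the following property. If $\nu$ is large, $\epsilon$ is then small, and $S\ge1$, every maximizer of $\Psi$ among $S$-periodic controls is either constantly $\pm1$ or bang-bang with all arcs of length at least $d_0$.*

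### F. Estimates for bang-bang controls

Let $\#(u)$ be the number of positive arcs per period, taken to be $0$ for a constant control. Put $F_*:=F-\gamma\#$.

A *good block* with coordinates $\omega=(X,Z,\theta)\in\Omega:=[-r,r]^k$ consists of $k$ consecutive arcs such that:

- the first arc is positive and has length $\ell+X/(\mu^3K)$;
- the other arcs have total length $L+Z/\mu^5$;
- the switchings between those other arcs occur at times $t_i+\theta_i$, measured from the end of the first arc.

The arc lengths are affine in $\omega$, and for large $\mu$ they all exceed $\Delta$. The first arc is the only positive arc in the block shorter than $\ell+\Delta$. Hence distinct good blocks of a control cannot overlap. Put
$$h(\omega):=-TX^2-\tfrac12Z^2+V(v_{\sigma,\theta})-V^* .$$
This function has a uniformly negative definite Hessian on $\Omega$, and its maximum is $h(0)=0$.

**Proposition 4.** *The following hold for bang-bang controls with finitely many arcs per period.*

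*(a) If a period of $u$ consists of good blocks $\omega_1,\dots,\omega_{n_b}$, then*
$$F_*(u)=\mu^6S+\sum_jh(\omega_j)+E,$$
*where $|E|=o(1)n_b$ and the Hessian of $E$ on $\Omega^{n_b}$ has operator norm $o(1)$.*

*(b) If $u_2$ consists of good blocks, and $u_1$ begins and ends with $j_0$ good blocks, then*
$$F_*(u_1u_2)=F_*(u_1)+F_*(u_2)+o(1).$$

*(c) If $u$ never has more than $2j_0$ consecutive good blocks, then $F_*(u)\le(\mu^6-c_0)S$ for large $\mu$.*

*Proof of (a).* Call a marker *principal* if the only positive arc it contains is the first arc of a good block. Call a term of (4) principal if it consists of one principal marker, or of the principal markers of two successive blocks.

A principal marker has bounded length and $a_I\le2$. Any other marker has length at least $\ell+\Delta$, so the choice of $K_0$ gives $a_I\le e^{-M(L+|I|)}$. Principal markers of nonsuccessive blocks have $d_{IJ}\ge L+\Delta$. Hence every nonprincipal term is at most $\mu^{O(1)}e^{-c_0M\varsigma}$ in absolute value.

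The endpoints of markers lie in negative arcs. Sort the terms by the arcs containing these endpoints, and describe each endpoint by its relative position in its arc. The expected sum over one class is then an integral over a fixed domain. Its integrand is built from arc lengths, exponentials of affine functions of arc lengths with slopes $O(\kappa)$, and the matrix exponentials in $G_{IJ}$. Its first two derivatives therefore obey a bound of the same form.

There are $O(l^2)$ classes that start in a given block and meet $l$ blocks, and they have $\varsigma\ge c_0l$. So the nonprincipal terms contribute
$$\sum_{j=1}^{n_b}\sum_{l\ge1}E_l(\omega_j,\dots,\omega_{j+l-1}),\qquad\|E_l\|_{C^2}\le e^{-c_0Ml},$$
with cyclic indices. This sum is $o(1)n_b$, and its Hessian has norm $O(\sum_ll^2e^{-c_0Ml})=o(1)$.

A principal marker overshoots its positive arc, of length $s$ say, by amounts $e_1,e_2$ at the two ends. Their density is $(1-e^{-\kappa s})\kappa^2e^{-\kappa(e_1+e_2)}$. By the same differentiation argument, overshoots above $\mu^{-8}$ contribute at most $\mu^{O(1)}e^{-\mu}$ per block in $C^2$.

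With zero overshoots, the two principal terms of block $j$ are
$$\begin{aligned}
H-H(1-e^{-X_j/\mu^3})^2&=H-TX_j^2+o(1),\\
-\mu^2e^{-(X_j+X_{j+1})/\mu^3-Z_j/\mu}\big(1-\mu^{-2}V(v_{\sigma,\theta_j})+O(\mu^{-4})\big)&=-\mu^2+\mu Z_j-\tfrac12Z_j^2+V(v_{\sigma,\theta_j})+o(1),
\end{aligned}\tag{6}$$
with errors measured in $C^2$. Fixed overshoots below $\mu^{-8}$ translate $X_j,X_{j+1},\theta_j$ by $O(\mu^{-1})$ and $Z_j$ by $O(\mu^{-3})$. The right sides of (6) are therefore also the expected contributions.

Finally, $\mu^6$ times the length of block $j$ is $\mu^6T+\mu Z_j+X_j/(K_0\mu)$, and the block has $k/2$ positive arcs. The definition of $H$ now gives (a).

*Proof of (b).* The count $\#$ is additive. Terms whose span contains no junction between the pieces contribute equally to both sides. Among the other terms, those with $\varsigma\ge D$ contribute $o(1)$ by (5). The remaining ones lie within good blocks, so the nonprincipal ones contribute $o(1)$, as in (a).

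The principal terms that meet a junction are the markers of the first blocks of $u_1$ and $u_2$, and the pairs whose first marker belongs to a first or last block. They occur on both sides. By (6), each is determined up to $o(1)$ by the block of its first marker. This proves (b).

*Proof of (c).* We may replace $S$ by arbitrarily large multiples of itself, so errors bounded independently of $S$ can be ignored. By (5), we may keep only the terms whose span lies in $[0,S]$.

Call a marker *visible* if $a_I\ge\mu^{-7}$. Invisible markers are longer than $\ell$ and have disjoint interiors, so they contribute $O(S/\mu)$ to the first sum in (4). Pairs with $d_{IJ}>D$ contribute $o(1)S$. By (T1), all other pairs have $G_{IJ}\ge c_0$ and contribute negatively. For an upper bound, we keep only the pairs of consecutive visible markers among them.

For consecutive visible markers $I<J$, call $[s_I,s_J)$ a *cell*. Let $n_+$ be the number of positive arcs of $u$ in it. Put
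$$d:=d_{IJ},\qquad\alpha:=\log a_I,\qquad\tilde\alpha:=\log a_J,\qquad\zeta:=M(d-L)-\alpha-\tilde\alpha.$$
Let $\bar G:=G_{IJ}$ if $d\le D$, and $\bar G:=0$ otherwise. Multiplied by $\mu^6$, the length of the cell is
$$\mu^6T+\mu^2(\zeta+\alpha+\tilde\alpha-\alpha/K_0).$$

Divide the terms that depend on a single marker equally between its two adjacent cells. Up to the errors above, $F_*-\mu^6S$ is then at most the expectation of $\sum_{\rm cells}\mathrm{sc}-\mu^6S_0$. Here $S_0$ is the length not covered by cells, and the *score* of a cell is
$$\mathrm{sc}:=-U(\alpha)-U(\tilde\alpha)-\mu^2(e^{-\zeta}\bar G+\zeta-1)-V^*-\gamma(n_+-k/2),\tag{7}$$
$$2U(\alpha):=H(1-e^\alpha)^2+(2-1/K_0)\mu^2\alpha .$$
Visibility means $\alpha\ge-7\log\mu$. On this range,
$$U(\alpha)\ge c_0\mu^6\min(\alpha^2,1)-o(1).$$

If $d>D$, then $\zeta\ge Md/2$, so $\mathrm{sc}\le-c_0\mu^6d$.

Suppose instead that $d\le D$ and $\mathrm{sc}\ge-1$. The expression $e^{-\zeta}\bar G+\zeta-1$ is bounded below and tends to infinity with $|\zeta|$, uniformly. So (7) forces $\alpha,\tilde\alpha=O(\mu^{-2})$ and $\zeta=O(1)$. It follows that $d=L+O(\mu^{-4})$ and
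$$\bar G=1-\mu^{-2}V(v)+O(\mu^{-4}),\qquad v:=u(t_I+\cdot).$$
Substituting this in (7) gives $\alpha,\tilde\alpha=O(\mu^{-3})$ and $\zeta=O(\mu^{-1})$, and then
$$\mathrm{sc}=-\tfrac T2(\mu^3\alpha)^2-\tfrac T2(\mu^3\tilde\alpha)^2-\tfrac12(\mu\zeta)^2+V(v)-V^*-\gamma(n_+-k/2)+o(1).\tag{8}$$

If $V(v)<V^*-\gamma k$, this is at most $-\gamma k/2+o(1)$. Otherwise (1) shows that $v$ agrees with $v_\sigma$ on a set of positive measure in every subinterval of $[0,L]$ of length $r/2$. Hence $v$ switches, in the same direction as $v_\sigma$, within $r/2$ of each $t_i$. The marker $I$ also contains a positive arc, so $n_+\ge k/2$.

Call a cell *nice* if it falls in this last case and
$$n_+=k/2,\qquad|\mu^3\alpha|\le r/2,\qquad|\mu\zeta|\le r/2.$$
A nice cell has length at most $2T$ and, by (8), score at most $o(1)$. Visible markers have length at most $\ell+o(1)$, so the preceding cases show that every other cell has score at most $-c_0(1+\text{its length})$.

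Call a cell *exceptional* if one of $s_I,t_I,s_J$ borders a gap between samples longer than $\mu^{-8}$. The expected number of such cells is $O(\kappa e^{-\mu})S=o(1)S$. We may therefore declare them not nice, at a cost of $O(1)$ each.

In a remaining nice cell, $u$ has exactly one positive arc in $I$, and its ends are within $\mu^{-8}$ of those of $I$. There are exactly $k-2$ switchings in $[t_I,s_J]$, and the next positive arc starts within $\mu^{-8}$ of $s_J$. These arcs form a good block, with
$$X=-\mu^3\alpha+o(1),\qquad Z=\mu\zeta+o(1),\qquad|\theta_i|\le r/2+o(1).$$
Consecutive nice cells give consecutive good blocks, so at most $2j_0$ of them occur in a row.

Group each such row with the cell that follows it. Each group has score at most $-c_0$ times its length, for a smaller $c_0$. A final incomplete group gives a bounded error. Summing proves (c). ∎

### G. Proof of Proposition 1

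Let $u$ be periodic and bang-bang, with arc lengths $\tau_i\ge d_0$ indexed cyclically. Solving the first equation of (2) gives
$$\Pi(u)-\#(u)=\sum_i\sum_{l\ge1}(-1)^le^{-\nu(\tau_i+\dots+\tau_{i+l-1})}.$$
For $u\equiv\pm1$ the difference is zero. As $\nu\to\infty$, three quantities associated with this sum tend to zero uniformly: its size per unit time, its Hessian, and its failure to be additive under concatenation at switchings. Each is at most $\nu^2\sum_ll^2e^{-\nu ld_0}$ times a constant depending on $d_0$.

Proposition 2 gives the same three conclusions for $R$, with the Hessian taken on controls made of good blocks. So for each large $\mu$ we can choose $\nu$, and then $\epsilon$, such that:

- the system (3) is positive in suitable coordinates;
- Proposition 3 applies;
- Proposition 4 holds with $\Psi$ in place of $F_*$, for controls whose arcs have length at least $d_0$.

*One block.* Let $\Psi(\omega)$ and $S(\omega)$ be the value and the period of the control made of one good block. The function $\Psi$ has a negative definite Hessian on $\Omega$, and $S$ is affine. Hence $\Psi/S$ has a unique maximizer $\hat\omega$. Let $\lambda^*$ be the maximum and let $\hat\tau(\sigma)$ be the corresponding vector of arc lengths.

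Uniqueness makes $\hat\tau$ continuous in $\sigma$. Since $\Psi/S=\mu^6+h/T+o(1)$, we have
$$\lambda^*=\mu^6+o(1),\qquad\hat\omega=o(1),\qquad\hat\tau(\sigma)=\sigma+o(1).$$

*Controls made of good blocks.* On $\Omega^{n_b}$ the function $\Psi$ is strictly concave and invariant under cyclic shifts. Let $\bar\omega$ be the mean of the blocks. Then
$$\Psi(\omega_1,\dots,\omega_{n_b})\le\Psi(\bar\omega,\dots,\bar\omega)=n_b\Psi(\bar\omega)\le\lambda^*S.\tag{9}$$
Equality throughout requires that every block equal $\hat\omega$.

*Other bang-bang controls.* Suppose that the arcs of $u$ have length at least $d_0$, and that $u$ is not made entirely of good blocks. From each maximal run of more than $2j_0$ good blocks, cut out all but the first $j_0$ and the last $j_0$. No new good block is created, because good blocks cannot overlap.

Let $S_1>0$ be the period of the remaining control. There were at most $S_1/T$ cuts. Apply Proposition 4(b) to each cut, (9) to each removed piece, and Proposition 4(c) to the remainder. For large $\mu$ this yields
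$$\Psi(u)\le\lambda^*(S-S_1)+(\mu^6-c_0)S_1+o(1)S_1<\lambda^*S.\tag{10}$$

*All controls.* Let $u\in\mathcal U$ have period $S$. By repeating it we may assume that $S\ge1$. The maximum of $\Psi$ for this period is attained [19]. By Proposition 3, (9) and (10), it is at most $\lambda^*S$.

If $\Psi(u)=\lambda^*S$, then $u$ is itself a maximizer, and hence a shift of $u_{\hat\tau}$. The least period of $u_{\hat\tau}$ is $|\hat\tau|$, because its shortest positive arc is unique. After replacing $A$ by $A-\epsilon\lambda^*\mathrm{Id}$ and passing to the coordinates of Section III-D, we obtain a PBCS that realizes $\hat\tau(\sigma)$. ∎

## IV. Conclusions

For exact realization, the threshold lies at $k=n^2+O(n)$ arcs. Let $k\ge4$ be even. If $n\ge10$ and $k\le(n-8)(n-9)+2$, almost every bang-bang control with $k$ arcs is the unique most destabilizing periodic control of some $n$-dimensional PBCS. If $k>n^2+n$, almost none is. Nevertheless, the realizable arc lengths are dense for every such $k$ already in dimension $27$.

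We have not treated exact realization when several positive arcs tie for the shortest, and we do not claim that $27$ is minimal. The matrices constructed here have very large entries. Structure theorems for small dimensions or special classes of matrices remain possible, and the conditions of [1] may well yield them.

## V. Appendix

*Proof of Proposition 2.* Constants in this proof may depend on $\mu$ and $\nu$. After the scaling in Section III-D, we have $y'N(u)y\le-2y'y$ for all $u\in[-1,1]$. Consider
$$\dot y=Ny+b-\epsilon(c'y)y,\qquad-\dot z=N'z+c-\epsilon(b'z)z.\tag{11}$$
Allow the coefficient functions $N,b,c$ to be perturbed, and measure perturbations by $\|\psi\|_*:=\sup_t\int_t^{t+1}|\psi|$.

The solution operators of the linear parts of (11) are uniformly bounded from $\|\cdot\|_*$ to the supremum norm on $\mathbb R$. Variation of constants therefore turns (11) into polynomial fixed-point equations with uniformly bounded coefficients. For small $\epsilon$ and small perturbations these are contractions on a fixed large ball. Their solutions are periodic when the coefficients are. They depend smoothly on $\epsilon$ and on the perturbation, with uniformly bounded first and second derivatives.

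The vectors $(1,y)$ and $(1,\epsilon z)$ span Floquet solutions of (3) and of its adjoint. The first has multiplier $\exp(\epsilon\int_0^Sc'y)$. The other multipliers of (3) are those of $N-\epsilon yc'$, and they have modulus at most $e^{-S}$. Hence $\Psi=\int_0^Sc'y$, and $R$ is this integral minus its value at $\epsilon=0$.

The formula for the derivative of a simple eigenvalue shows that the derivative of $\Psi$ in a direction $(\tilde N,\tilde b,\tilde c)$ is
$$\int_0^S\frac{\tilde c'y+z'\tilde b+z'\tilde Ny}{1+\epsilon z'y}\,dt.\tag{12}$$
The functions $y,z$, their time derivatives, and their derivatives with respect to the perturbation are bounded. They differ by $O(\epsilon)$ from their values at $\epsilon=0$. Also, $\|\cdot\|_*\le\|\cdot\|_{L^1(0,S)}$ on $S$-periodic functions when $S\ge1$. This proves (a). Applying (12) with $\epsilon=0$ to the filter without $f$ proves the assertion about $F$.

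Two of these bounded solutions of the first equation in (11) approach each other at rate $e^{-t}$ while their coefficients agree. So the expression in (b) is $O\big(\int_0^\infty\min(\epsilon,e^{-t})\,dt\big)$, which tends to zero.

For (c), changing each arc length $\tau_i$ by $e_i$ is equivalent to multiplying the coefficients on that arc by $1+e_i/\tau_i$. This perturbation has norm $O(\max_i|e_i|)$. By (12), $\partial\Psi/\partial\tau_i$ is the mean over the $i$th arc of a smooth function of $\epsilon,y,z$. The derivative of $\partial R/\partial\tau_i$ in the direction $e$ is therefore $O(\epsilon\max_j|e_j|)$. The absolute row sums of the symmetric Hessian are thus $O(\epsilon)$, and so is its operator norm. ∎

*Proof of Proposition 3.* For small $\epsilon$, the functional $F+R$ is $(\Gamma+1)$-regular. Use $\nu t$ as the time variable. Put $\mathcal E(t):=e^{-|t|}/2$ and $W:=\mathcal E*u$. Solving for $f$ and symmetrizing the kernel gives $\Pi=\frac14\int(1-uW)$. Up to a constant, therefore,
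$$\frac2\gamma\Psi=\frac12\int uW+\Phi,$$
where $\Phi$ is $\beta$-regular in the new time variable and $\beta:=2(\Gamma+1)/(\gamma\nu)$. Take $\nu$ so large that $\beta\le10^{-3}$. Note that $\ddot W=W-u$, so $|\ddot W|\le2$.

Let $u$ be a maximizer, and let $\phi$ be the derivative density of $\Phi$ at $u$. The first-order condition gives $u=\operatorname{sgn}(W+\phi)$ almost everywhere on the set where $W+\phi\ne0$.

Suppose that $W+\phi$ vanishes at $t_0$. On a short interval $[t_0,t_0+s]$, replace $u$ by whichever of the constants $\pm1$ is farther from it in $L^1$. The change $\psi$ has constant sign and $\|\psi\|_1\ge s$. Optimality gives
$$0\ge-s\big(|\dot W(t_0)|+s+\beta\big)\|\psi\|_1+\big(\tfrac14e^{-s}-\tfrac\beta2\big)\|\psi\|_1^2 .$$
Letting $s\to0$ yields $|\dot W(t_0)|\ge1/5$. Hence $W+\phi$ is strictly monotone within distance $1/20$ of each of its zeros. So $u$ is constantly $\pm1$, or it is bang-bang with arcs of length at least $1/20$.

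Now let $I$ be a positive arc of length $s$; negative arcs are treated symmetrically. The function $\Theta:=\mathcal E*\mathbf 1_I-W$ satisfies $\ddot\Theta=\Theta$ on $I$. At both endpoints $|W|\le\beta$, so there
$$\Theta\ge\tfrac12(1-e^{-1/20})-\beta\ge\tfrac1{50}.$$
It follows that
$$\int_I\Theta\ge\tfrac1{25}\tanh(s/2)\ge c_1:=\tfrac1{25}\tanh(1/40).$$

Reversing the sign of $u$ on $I$, in every period, increases $\frac12\int uW$ by at least $2\int_I\Theta$. It decreases $\Phi$ by at most $2\beta s$. Thus $s\ge c_1/\beta$. In the original time variable, every arc has length at least $c_1\gamma/(2(\Gamma+1))$, which depends only on $\mu$. ∎
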